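# Asymptotic stationarity in Lipschitzian optimization via a product of slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers of optimization problems with Lipschitzian data are asymptotically stationary in terms of the limiting subdifferential, and asymptotic regularity upgrades this property to stationarity. We give a short proof which starts from the definition of a subgradient. The idea is that of Rolle's theorem: a product of slacks is positive at the minimizer and vanishes on a small sphere around it, so it has an interior maximizer. No constraint is penalized, and no subdifferential calculus is imported. We also give a direct proof of an associated convergence theorem in bilevel optimization.

**MSC:** 49J52, 90C30, 90C46

## 1 Introduction

The Karush–Kuhn–Tucker conditions can fail at a local minimizer, but they always hold approximately along a sequence converging to it. For smooth programs, this fact and the weak constraint qualifications derived from it are treated in [Andreani et al., 2011, 2016]. Nonsmooth versions appear in [Tuyen et al., 2017; Mehlitz, 2020, 2021], and [Kruger and Mehlitz, 2021] goes beyond Lipschitzian data.

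This note concerns the program

$$
\min\{\varphi_0(z)\mid \varphi_i(z)\le 0\ (i\in I),\ \varphi_i(z)=0\ (i\in J)\},\tag{P}
$$

where $I:=\{1,\dots,p\}$, $J:=\{p+1,\dots,p+q\}$, and all functions are Lipschitz continuous near the point of interest in $\mathbb R^n$. The main result of [Mehlitz, 2021] says that every local minimizer of (P) is asymptotically stationary (Theorem 3.4 there) and is therefore stationary under asymptotic regularity (Theorem 3.10 there). The first assertion is also contained in [Tuyen et al., 2017, Theorem 3.1]. We reprove both in full.

Both papers add a quadratic penalty to the objective and show that the penalized minimizers converge to the given one. They then split the subdifferential of the penalty function by the limiting sum and chain rules. For smooth data this scheme is elementary, see [McShane, 1973; Haeser and dos Santos, 2024], and it remains in use, see [Lara and Ramos, 2026]. For Lipschitzian data, the calculus rules carry the difficulty and need variational arguments of their own. In [Mordukhovich, 2019, Sections 3 and 4], for instance, the sum rule is obtained from an intersection rule, which in turn is obtained from the extremal principle.

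We maximize a product of slacks over a small ball instead, giving each factor its own copy of the variable. This has three effects.

- The product vanishes on the sphere. Any radius works, so no convergence analysis for penalized minimizers is needed.
- The product is affine in each factor. Freezing all copies but one therefore yields a subgradient of a single function directly.
- The multipliers are products of positive slacks. The case of a vanishing multiplier for the objective never arises.

The ingredients are classical. Products of slacks come from the method of centres of [Huard, 1967]. Working on a fixed small sphere goes back at least to [McShane, 1973]. Tying copies of the variable together by a quadratic term is the doubling device of viscosity theory [Crandall and Lions, 1983], known as decoupling in variational analysis [Borwein and Zhu, 2005, Chapter 3]. Our contribution is their combination in Proposition 2.2, which we have not seen elsewhere.

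Section 2 fixes the notation and proves this proposition. Section 3 derives the main result. Section 4 treats the remaining theorem of [Mehlitz, 2021], which concerns a bilevel algorithm, and Section 5 concludes.

## 2 Notation and preliminaries

We write $\mathbb B_\delta(\bar z)$ for the closed Euclidean ball of radius $\delta$ around $\bar z$. For a set-valued map $\Gamma$, the set $\limsup_{x\to z}\Gamma(x)$ consists of all limits of sequences $\xi^k\in\Gamma(x^k)$ with $x^k\to z$.

### 2.1 Variational analysis

Let $\psi$ be Lipschitz continuous near $z$ with constant $L$. Its regular, limiting, and Clarke subdifferentials are

$$
\widehat\partial\psi(z):=\{\xi\mid \psi(y)\ge\psi(z)+\xi^\top(y-z)+o(\|y-z\|)\},
$$

$$
\partial\psi(z):=\limsup_{x\to z}\widehat\partial\psi(x),\qquad
\partial^{\mathrm c}\psi(z):=\operatorname{conv}\partial\psi(z).
$$

These agree with the sets defined through normals to the epigraph in [Mehlitz, 2021], see [Rockafellar and Wets, 1998, Theorem 8.9]. We record three immediate consequences of the definitions.

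**(S1)** Regular, and hence limiting, subgradients at points $x$ near $z$ have norm at most $L$: test with $y=x+t\xi$ and let $t\downarrow0$. A diagonal sequence gives $\limsup_{x\to z}\partial\psi(x)=\partial\psi(z)$.

**(S2)** If $\rho$ is continuously differentiable, its first-order expansion gives $\widehat\partial(\psi+\rho)(z)=\widehat\partial\psi(z)+\nabla\rho(z)$. The same identity follows for $\partial$ by taking limits. In particular, $-\nabla\rho(z)\in\widehat\partial\psi(z)$ if $z$ is a local minimizer of $\psi+\rho$.

**(S3)** The set $\partial\psi(z)$ is nonempty. Indeed, a minimizer of $\psi+k\|\cdot-z\|^2$ over a small ball around $z$ lies within distance $L/k$ of $z$. For large $k$, the function $\psi$ has a regular subgradient there by (S2), and these subgradients have a cluster point by (S1).

Equality constraints will be squared, so we need the following formula. In [Tuyen et al., 2017], it is deduced from the chain rule.

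**Lemma 2.1.** *If $\psi$ is Lipschitz continuous near $z$, then*

$$
\partial\big(\tfrac12\psi^2\big)(z)\subset|\psi(z)|\,\big(\partial\psi(z)\cup\partial(-\psi)(z)\big).
$$

*Proof.* For $x$ near $z$, we have

$$
\tfrac12\psi(y)^2-\tfrac12\psi(x)^2=\psi(x)\big(\psi(y)-\psi(x)\big)+O(\|y-x\|^2).
$$

Thus $\frac12\psi^2$ and the multiple $\psi(x)\,\psi$ have the same regular subgradients at $x$. Let $x^k\to z$ and $\xi^k\to\xi$ with $\xi^k\in\widehat\partial(\frac12\psi^2)(x^k)$. If $\psi(z)=0$, then $\|\xi^k\|\le L|\psi(x^k)|\to0$, so $\xi=0$ and (S3) applies. Otherwise, let $s$ be the sign of $\psi(z)$. Then $\xi^k/|\psi(x^k)|\in\widehat\partial(s\psi)(x^k)$ for large $k$, whence $\xi\in|\psi(z)|\,\partial(s\psi)(z)$. ∎

### 2.2 A Rolle-type result for finitely many Lipschitzian functions

**Proposition 2.2.** *Let $h_0,\dots,h_m$ be Lipschitz continuous on $B:=\mathbb B_\delta(\bar z)$, where $\delta>0$. Assume that they all vanish at $\bar z$ and that $\max_i h_i>0$ on the boundary of $B$. Then there are $z\in\operatorname{int}B$ and $\mu_0,\dots,\mu_m>0$ such that*

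$$
0\in\sum_{i=0}^m\mu_i\,\partial h_i(z).
$$

*Proof.* Let $c>0$ be the minimum of $\max_i h_i$ on the boundary of $B$, and define the slacks $u_i:=\max(c-h_i,0)$. Their product vanishes on the boundary and equals $c^{m+1}$ at $\bar z$. For $k\in\mathbb N$, let $x^k=(x_0^k,\dots,x_m^k)$ maximize

$$
\prod_{i=0}^m u_i(x_i)-k\,Q(x),\qquad Q(x):=\sum_{i=1}^m\|x_i-x_0\|^2,\tag{2.1}
$$

over the compact set $B^{m+1}$. Comparison with $(\bar z,\dots,\bar z)$ gives

$$
\prod_{i=0}^m u_i(x_i^k)\ge c^{m+1}+k\,Q(x^k).
$$

The left-hand side is bounded, so $Q(x^k)\to0$. Along a subsequence, all $x_i^k$ therefore converge to one point $z\in B$, and $\prod_i u_i(z)\ge c^{m+1}$. Hence $z\in\operatorname{int}B$, each $u_i$ is positive and equal to $c-h_i$ near $z$, and

$$
\mu_i^k:=\prod_{j\ne i}u_j(x_j^k)\ \longrightarrow\ \mu_i:=\prod_{j\ne i}u_j(z)>0 .
$$

Fix $i$ and a large $k$, and freeze $x_j=x_j^k$ for $j\ne i$. For $x_i$ near $x_i^k$, the function (2.1) equals $\mu_i^k\big(c-h_i(x_i)\big)-k\,Q(x)$. Since it is maximal at $x_i^k$, (S2) yields

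$$
\xi_i^k:=-\frac{k}{\mu_i^k}\,\nabla_{x_i}Q(x^k)\in\widehat\partial h_i(x_i^k).
$$

The partial gradients of $Q$ sum to zero, so $\sum_i\mu_i^k\xi_i^k=0$. By (S1), a further subsequence satisfies $\xi_i^k\to\xi_i$ for every $i$. Then $\xi_i\in\partial h_i(z)$ by definition, and $\sum_i\mu_i\xi_i=0$. ∎

For differentiable $h_i$, no copies are needed. One takes a maximizer $z$ of $u_0\cdots u_m$ over $B$, and the product rule gives $\sum_i\mu_i\nabla h_i(z)=0$.

## 3 Asymptotic stationarity and regularity of local minimizers

Fix a feasible point $\bar z$ of (P) near which $\varphi_0,\dots,\varphi_{p+q}$ are Lipschitz continuous, and put $I(\bar z):=\{i\in I\mid\varphi_i(\bar z)=0\}$. The symbol $\partial^\square$ stands for $\partial$ or $\partial^{\mathrm c}$. For $z$ near $\bar z$, let $\mathcal M^\square(z)$ be the union of the sets

$$
\sum_{i\in I}\lambda_i\,\partial^\square\varphi_i(z)+\sum_{i\in J}\lambda_i\,\big(\partial^\square\varphi_i(z)\cup\partial^\square(-\varphi_i)(z)\big)
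$$

over all $\lambda\in\mathbb R^{p+q}_+$ with $\lambda_i=0$ for $i\in I\setminus I(\bar z)$. By (S3), terms with $\lambda_i=0$ may be omitted. We write $\mathcal M$ and $\mathcal M^{\mathrm c}$ for the two versions and note that $\mathcal M(z)\subset\mathcal M^{\mathrm c}(z)$. The following notions are those of [Mehlitz, 2021, Definitions 3.1 and 3.2].

**Definition 3.1.** The point $\bar z$ is *$\partial^\square$-stationary* if $0\in\partial\varphi_0(\bar z)+\mathcal M^\square(\bar z)$. It is *A$\partial^\square$-stationary* if there are sequences $z^k\to\bar z$ and $\varepsilon^k\to0$ with $\varepsilon^k\in\partial\varphi_0(z^k)+\mathcal M^\square(z^k)$ for all $k$.

**Theorem 3.2.** *If $\bar z$ is a local minimizer of (P), then it is A$\partial$-stationary, and hence A$\partial^{\mathrm c}$-stationary.*

*Proof.* Take any $\delta>0$ so small that, on $B:=\mathbb B_\delta(\bar z)$, all $\varphi_i$ are Lipschitz continuous, $\varphi_i<0$ for $i\in I\setminus I(\bar z)$, and $\varphi_0\ge\varphi_0(\bar z)$ at all feasible points. The functions

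$$
h_0:=\varphi_0-\varphi_0(\bar z)+\tfrac12\|\cdot-\bar z\|^2,\qquad
h_i:=\varphi_i\ \ (i\in I(\bar z)),\qquad
h_i:=\tfrac12\varphi_i^2\ \ (i\in J)
$$

are Lipschitz continuous on $B$ and vanish at $\bar z$. At a feasible boundary point of $B$, we have $h_0\ge\delta^2/2$. At an infeasible one, some other $h_i$ is positive.

Proposition 2.2 thus provides $z\in\operatorname{int}B$ and positive multipliers $\mu_i$, which we scale so that $\mu_0=1$. By (S2) and Lemma 2.1,

$$
\bar z-z\in\partial\varphi_0(z)+\sum_{i\in I(\bar z)}\mu_i\,\partial\varphi_i(z)+\sum_{i\in J}\mu_i|\varphi_i(z)|\,\big(\partial\varphi_i(z)\cup\partial(-\varphi_i)(z)\big).
$$

The right-hand side lies in $\partial\varphi_0(z)+\mathcal M(z)$. Let $z^k$ be the point obtained for $\delta=\delta_k$, where $\delta_k\downarrow0$, and set $\varepsilon^k:=\bar z-z^k$. Then $\|\varepsilon^k\|=\|z^k-\bar z\|<\delta_k\to0$. ∎

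**Remark 3.3.** The theorem contains Fermat's rule for sums, so every self-contained proof has to do at least the work of establishing that rule. To see this, let $\bar z$ be a local minimizer of $f_1+f_2$ with Lipschitzian summands. Apply the theorem to $\min\{f_1(z)+t\mid f_2(z)-t\le0\}$ at $(\bar z,f_2(\bar z))$. The $t$-component forces the multiplier to converge to $1$, and (S1) gives $0\in\partial f_1(\bar z)+\partial f_2(\bar z)$.

We turn to the constraint qualifications of [Mehlitz, 2021, Definition 3.7].

**Definition 3.4.** The point $\bar z$ is *A$\partial^\square$-regular* if $\limsup_{z\to\bar z}\mathcal M^\square(z)\subset\mathcal M^\square(\bar z)$. It is *wA$\partial$-regular* if $\limsup_{z\to\bar z}\mathcal M(z)\subset\mathcal M^{\mathrm c}(\bar z)$.

Both A$\partial$-regularity and A$\partial^{\mathrm c}$-regularity imply wA$\partial$-regularity.

**Theorem 3.5.** *Let $\bar z$ be a local minimizer of (P).*

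*(a) If $\bar z$ is wA$\partial$-regular, then it is $\partial^{\mathrm c}$-stationary.*

*(b) If $\bar z$ is A$\partial$-regular, then it is $\partial$-stationary.*

*Proof.* Theorem 3.2 gives $z^k\to\bar z$, $\varepsilon^k\to0$, and $\xi^k\in\partial\varphi_0(z^k)$ with $\varepsilon^k-\xi^k\in\mathcal M(z^k)$. By (S1), a subsequence of $\{\xi^k\}$ converges to some $\xi\in\partial\varphi_0(\bar z)$. Thus $-\xi\in\limsup_{z\to\bar z}\mathcal M(z)$. This set lies in $\mathcal M^{\mathrm c}(\bar z)$ in case (a) and in $\mathcal M(\bar z)$ in case (b). ∎

## 4 Bilevel optimization with affine constraints

In [Mehlitz, 2021, Theorem 5.4], asymptotic regularity is used to analyze a penalty method for

$$
\min_{x,y}\{f(x,y)\mid (x,y)\in Z,\ c^\top y\le\vartheta(x)\}.\tag{VFR}
$$

Here $f$ is continuously differentiable, and

$$
Z:=\{(x,y)\mid Ax+By\le b,\ Cx+Dy\le d\},\qquad
\vartheta(x):=\inf_y\{c^\top y\mid Ax+By\le b\}.
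$$

As in that paper, we assume that $\vartheta$ is finite near $x$ whenever $(x,y)\in Z$. The method computes stationary points $(x^k,y^k)\in Z$ of $f+\sigma_k(c^\top y-\vartheta(x))$ over $Z$, where $\sigma_k>0$. This gives

$$
-\nabla f(x^k,y^k)\in\sigma_k\big((-\partial\vartheta(x^k))\times\{c\}\big)+\mathcal N_Z(x^k,y^k),\tag{4.1}
$$

where $\mathcal N_Z(x,y)$ is the convex cone generated by the rows of $(A,B)$ and $(C,D)$ active at $(x,y)$. The convergence theorem follows from linear programming alone.

**Theorem 4.1.** *Let the points $(x^k,y^k)\in Z$ satisfy (4.1), and let $(\bar x,\bar y)$ be an accumulation point which is feasible for (VFR). Then there are vectors $\lambda,\lambda',\mu\ge0$ and a scalar $\sigma\ge0$ with*

$$
0=\nabla f(\bar x,\bar y)+(A,B)^\top(\lambda-\sigma\lambda')+(C,D)^\top\mu,\qquad c+B^\top\lambda'=0,
$$

$$
\lambda,\lambda'\perp b-A\bar x-B\bar y,\qquad \mu\perp d-C\bar x-D\bar y .
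$$

*Proof.* Let $\nu_1,\dots,\nu_r$ be the vertices of $\{\nu\ge0\mid B^\top\nu=-c\}$. Linear programming duality gives $\vartheta(x)=\max_j(Ax-b)^\top\nu_j$ near $\bar x$. Let $E(x)$ be the set of maximizing indices. The subdifferential of a finite maximum of affine functions is the convex hull of the active gradients, so

$$
\partial\vartheta(x)=\operatorname{conv}\{A^\top\nu_j\mid j\in E(x)\}.
$$

Let $K$ be the convex cone generated by the rows active at $(\bar x,\bar y)$ and the vectors

$$
(-A^\top\nu_j,\,c)=-(A,B)^\top\nu_j\qquad(j\in E(\bar x)).
$$

Indices and rows which are inactive at $(\bar x,\bar y)$ stay inactive nearby. Hence (4.1) gives $-\nabla f(x^k,y^k)\in K$ whenever $(x^k,y^k)$ is close to $(\bar x,\bar y)$. Finitely generated cones are closed, so $-\nabla f(\bar x,\bar y)\in K$.

In such a representation, the coefficients of the rows form $\lambda$ and $\mu$. Let $s_j\ge0$, $j\in E(\bar x)$, be the remaining coefficients. Write $\sum_j s_j\nu_j=\sigma\lambda'$, where $\sigma:=\sum_j s_j$ and $\lambda'$ is a convex combination of these $\nu_j$, chosen arbitrarily if $\sigma=0$. Then $\lambda'\ge0$ and $B^\top\lambda'=-c$. Finally, feasibility gives

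$$
(\lambda')^\top(b-A\bar x-B\bar y)=c^\top\bar y-\vartheta(\bar x)=0. \qquad∎
$$

## 5 Conclusions and perspectives

Theorems 3.2, 3.5, and 4.1 recover Theorems 3.4, 3.10, and 5.4 of [Mehlitz, 2021] without additional hypotheses. The first two need only compactness in $\mathbb R^n$, the definition of a subgradient, and the auxiliary problem (2.1).

The auxiliary result on geometric constraints in [Mehlitz, 2021, Proposition 2.2] is bypassed and not reproved. We also do not obtain the additional sign information on the multipliers in [Tuyen et al., 2017, Theorem 3.1], which is not part of A$\partial$-stationarity. Whether another choice of slacks yields such refinements remains to be seen.
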